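# Approximating Combinatorial Decision Classes by Classes of Small Width

Claude

*Autonomous unpublished manuscript*

**Abstract**

The pure exploration algorithms of [1] pay a factor $\mathrm{width}(\mathcal M)^2$, which is constant for matroids but can be of order $n^2$ for the matchings or paths of an $n$-vertex graph. We ask how much width can be removed by passing to a random subclass that approximately preserves the optimum. We first prove a structure theorem. If feasibility is decided by pairwise conflicts, then partition matroids come within a factor $k^3$ of anything achievable with width $k$, whatever the number of arms. We then determine the trade-off for matchings and paths: in both cases the optimal worst-case approximation ratio at width $k$ is $\tilde\Theta(\sqrt{n/k})$, and a constant ratio requires linear width. For matchings in $t$-uniform hypergraphs the ratio is $\tilde\Theta((n/k)^{1-1/t})$. Finally, we show that matchings require polynomial width even if the approximating class may contain infeasible sets.

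## 1 Introduction

In combinatorial pure exploration, a learner samples arms in order to find the member of a decision class $\mathcal M$ with the largest total mean. The authors of [1] introduced the *width* of $\mathcal M$, the size of the exchanges needed to move between its members. They showed that their algorithm CGapExp uses $\tilde O(\mathrm{width}(\mathcal M)^2\mathbf H)$ samples, where $\mathbf H$ is the sum of inverse squared gaps, and that $\Omega(\mathbf H)$ samples are necessary. Their examples fall into two groups. Matroids have width at most 2, while matchings and paths can have width linear in the number of vertices.

Large width is sometimes an artifact of exactness. The matchings of a path with $L$ edges have width $L$. But root any forest, choose even or odd depth at random, and keep only the edges whose upper endpoint has a depth of that parity. The remaining matchings form a partition matroid, and in expectation they retain half of the optimum for every nonnegative weight vector. This suggests a question:

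*How well can a decision class be approximated by classes of width $k$?*

Classes of bounded width need not have submodular rank functions, so they might be far more useful for this purpose than matroids. We show that they are not, for every class defined by pairwise conflicts (Theorem 1). We then find the dependence on $k$, up to logarithmic factors, for both large-width examples of [1] (Theorems 2 and 3). Section 5 treats hypergraph matchings and approximating classes that contain infeasible sets.

### 1.1 Related Work

Later work on pure exploration replaced $\mathrm{width}(\mathcal M)^2\mathbf H$ by finer complexity measures [7, 8, 12], keeping the decision class fixed. To our knowledge, the behavior of width under approximation has not been studied.

The closest earlier notion is the *partition property* of Babaioff et al. [4], in which a matroid is replaced by a random partition matroid contained in it. Abdolazimi et al. [2] showed that complete binary matroids do not have this property with any constant ratio. Our definition allows any class of width $k$ in place of the partition matroid.

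Immorlica et al. [11] proved a polynomial lower bound for cross-monotonic cost sharing of vertex covers. It implies that no submodular function, and so no matroid rank function, approximates the matching number within a subpolynomial factor. Theorem 5 reaches this conclusion for all classes of bounded width, where submodularity is unavailable.

Several of our tools have known origins. Algorithm 1 adapts the path-growing argument of Gyárfás [10], with a pair of feasible sets in the role of an induced path. Our upper bounds use random vertex colorings, as in [9, 13], and the classification of intervals by level from [3]. Our use of partition functions is similar in spirit to the hard-core approach to hypergraph containers of Campos and Samotij [6].

**Notations.** The set of arms is $E$, and a *class* is a nonempty family of subsets of $E$. We write $A+e$ for $A\cup\{e\}$, $A-e$ for $A\setminus\{e\}$, and $A\triangle B$ for the symmetric difference. The class $\mathcal M^{\downarrow}$ consists of all subsets of members of $\mathcal M$, and $\mathcal M$ is *down-closed* if $\mathcal M=\mathcal M^\downarrow$. Weight vectors $w$ are nonnegative, and $\mathrm{opt}(\mathcal M,w)=\max_{M\in\mathcal M}w(M)$.

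## 2 Surrogates of Small Width

**Width.** Let $A,B$ be members of a class $\mathcal N$. A set $D\subseteq A\triangle B$ is a *swap* for $(A,B)$ if both $A\triangle D$ and $B\triangle D$ belong to $\mathcal N$. In these terms, the definition in [1] says that $\mathrm{width}(\mathcal N)\le k$ if and only if, for all $A,B\in\mathcal N$, each arm of $A\triangle B$ lies in a swap of size at most $k$.

A *partition matroid* is given by disjoint sets of arms, called parts. Its members contain at most one arm from each part and no other arms. Its width is at most 2.

**Surrogates: problem formulation.** A *surrogate* of $\mathcal M$ is a random class $\mathcal N\subseteq\mathcal M^{\downarrow}$. It has *width $k$* if $\mathrm{width}(\mathcal N)\le k$ always, and it has *ratio $C$* if

$$\mathbb E\big[\mathrm{opt}(\mathcal N,w)\big]\ \ge\ \mathrm{opt}(\mathcal M,w)/C\qquad\text{for all } w\ge 0 .$$

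For $k\ge2$, let $c_k(\mathcal M)$ be the best ratio of a surrogate of width $k$. Let $c_{\mathrm{part}}(\mathcal M)$ be the best ratio of a surrogate that is always a partition matroid. Clearly $c_k\le c_{\mathrm{part}}$.

A learner facing nonnegative means can draw $\mathcal N$, run CGapExp on it, and complete the output to a member of $\mathcal M$. The width factor in the guarantee of [1] then becomes $k^2$, and the gaps become those of $\mathcal N$. Our results concern the width factor. They make no claim about the gaps.

**Examples of conflict classes.** Discard the arms that lie in no member of $\mathcal M$. We call $\mathcal M$ a *conflict class* if $\mathcal M^\downarrow$ is the family of stable sets of a graph $\Gamma$ on the arms.

- MATCH$(G)$ consists of the matchings of a graph or hypergraph $G$. Two edges conflict if they share a vertex. For $K_{n,n}$, requiring perfect matchings leaves $\mathcal M^\downarrow$ unchanged.
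- PATH$(G)$ consists of the source–sink paths of a directed acyclic graph $G$. Write $e\prec e'$ if the tail of $e'$ equals, or is reachable from, the head of $e$. Two edges conflict if they are incomparable. Every chain of edges extends to a source–sink path.

## 3 Decomposition, Locked Pairs and Main Result

In this section we turn an arbitrary surrogate of width $k$ into a random partition matroid. Fix a conflict graph $\Gamma$ and a class $\mathcal N$ of stable sets with $\mathrm{width}(\mathcal N)\le k$. By Lemma 1 in Appendix A, we may assume that $\mathcal N$ is down-closed.

**Span.** Let $A\in\mathcal N$ and $e\notin A$. We say that $e$ is *free* for $A$ if $A+e\in\mathcal N$, and that $A$ *blocks* $e$ otherwise. The set $\mathrm{span}(A)$ consists of $A$ and the arms it blocks. Let $E_0$ be the set of arms that are free for $\emptyset$.

**Algorithm.** Algorithm 1 splits $E_0$ into *bags*, each with a level. It explores $\Gamma$ depth first while carrying two members of $\mathcal N$, which take turns receiving a new arm. The newly spanned arms of the current component form a bag. The next arm is drawn from this bag and given to the other member.

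---

**Algorithm 1** Split: decomposition into bags

**Require:** conflict graph $\Gamma$; down-closed class $\mathcal N$ of stable sets.

**For each** connected component $U$ of $\Gamma[E_0]$, pick $g\in U$ and call $\mathrm{Split}(\emptyset,\emptyset,g,U,1)$.

**Procedure** $\mathrm{Split}(A,B,g,U,j)$:

1. Set $X\leftarrow U\cap\mathrm{span}(A+g)$, and output $X$ as a bag of level $j$.
2. For each component $U'$ of $\Gamma[U\setminus X]$, pick $g'\in X$ with a neighbor in $U'$ and call $\mathrm{Split}(B,A+g,g',U',j+1)$.

---

### 3.1 Analysis

**Locked pairs.** Every pair $(A,B)$ has the swaps $\emptyset$ and $A\triangle B$. We call the pair *locked* if it has no others. A locked pair satisfies $|A\triangle B|\le k$. On the other hand, if $f$ is free for $A$ and blocked by $B$, then $(A+f,B)$ is again locked (Lemma 2). So a locked pair can be grown in this way only a bounded number of times. Algorithm 1 grows one at each level, and therefore has at most $k$ levels.

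**Main result.** Bags of the same level do not conflict, so they are the parts of a partition matroid of stable sets. Each bag lies in the span of a small set, and hence contains few arms of any member of $\mathcal N$. This gives the following theorem.

**Theorem 1.** *Let $\mathcal N$ be a class of stable sets of a graph $\Gamma$ with $\mathrm{width}(\mathcal N)\le k$, where $k\ge2$. There are partition matroids $\mathcal P_1,\dots,\mathcal P_k$, whose members are all stable in $\Gamma$, such that*

$$\mathrm{opt}(\mathcal N,w)\le k^2\sum_{j=1}^k\mathrm{opt}(\mathcal P_j,w)\qquad\text{for all }w\ge0. \tag{1}$$

*Consequently, every conflict class $\mathcal M$ satisfies*

$$c_k(\mathcal M)\ \le\ c_{\mathrm{part}}(\mathcal M)\ \le\ k^3\,c_k(\mathcal M).$$

**Remarks.** The loss does not depend on the number of arms or on $\Gamma$. Thus a family of conflict classes has surrogates of constant width and constant ratio if and only if it has the partition property with a constant ratio. Some hypothesis on $\mathcal M$ is needed, since the binary matroids of [2] have $c_2=1$ and unbounded $c_{\mathrm{part}}$.

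We do not know the best exponent of $k$. Theorem 4 below, with $k=n$ and $t$ large, shows that it is at least 1.

## 4 Upper and Lower Bounds

In this section we determine how the ratio decreases with $k$ for matchings and paths. We begin with the constructions.

**Theorem 2.** *Let $2\le k\le n$ and $m=\lfloor k/2\rfloor$. For every graph, respectively directed acyclic graph, $G$ with $n$ vertices,*

$$c_k(\mathrm{MATCH}(G))\le 2\Big\lceil\sqrt{n/m}\,\Big\rceil,\qquad c_k(\mathrm{PATH}(G))\le 2\sqrt{\frac{n\log_2(2n)}{m}} .$$

The surrogate for matchings colors the vertices at random, keeps the monochromatic edges, and allows at most $m$ edges of each color. The next theorem shows that no surrogate does substantially better.

**Theorem 3.** *Let $2\le k\le n$. Then*

$$c_k(\mathrm{MATCH}(K_{n,n}))\ \ge\ \frac1{96}\sqrt{\frac{n}{k\ln(en/k)}} .$$

*There is also a directed acyclic graph $G$ with at most $n$ vertices such that $c_k(\mathrm{PATH}(G))\ge\lfloor\sqrt{n/k}\rfloor$.*

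Hence the width needed for ratio $C\le\sqrt n$ is $\tilde\Theta(n/C^2)$ in the worst case, for both problems. For constant $C$ it is $\Theta(n)$, so a constant-factor approximation improves the width bounds of [1] by at most a constant factor.

The bound for paths follows from a short argument, because one edge can conflict with an entire path. In a matching, one edge conflicts with at most two edges of any other matching, so a long locked pair must be built step by step. The surrogate may forbid further edges at every step. We use a partition function to show that it cannot forbid enough of them.

## 5 Extensions

Locked pairs apply beyond the setting of Section 4. We give two extensions.

### 5.1 Hypergraph Matchings

Let $K^{(t)}_n$ be the complete $t$-partite $t$-uniform hypergraph with $n$ vertices in each part.

**Theorem 4.** *Let $t\ge2$, $2\le k\le n$ and $m=\lfloor k/2\rfloor$. Every $t$-uniform hypergraph $G$ with $n$ vertices satisfies*

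$$c_k(\mathrm{MATCH}(G))\le 2\big\lceil (n/m)^{1/t}\big\rceil^{t-1}. \tag{2}$$

*Conversely,*

$$c_k\big(\mathrm{MATCH}(K^{(t)}_n)\big)\ \ge\ \frac1{24t^2}\left(\frac{n}{k\ln(en/k)}\right)^{1-1/t}. \tag{3}$$

For fixed $t$, the optimal worst-case ratio is therefore $\tilde\Theta((n/k)^{1-1/t})$. The case $t=2$ gives the statements about matchings in Theorems 2 and 3.

### 5.2 Classes with Infeasible Members

A learner could also explore a relaxation of the matching constraint and repair the output afterwards. Adjacent edges then need not block each other, so the preceding arguments do not apply. Polynomial width is nevertheless required, on every regular graph of polynomial degree.

**Theorem 5.** *Let $G$ be a simple $d$-regular graph with $d\ge1$, and let $\mathcal M=\mathrm{MATCH}(G)$. Let $\mathcal N$ be any class of edge sets with $\mathrm{width}(\mathcal N)\le k$, where $k\ge 2$, and suppose that*

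$$\mathrm{opt}(\mathcal M,w)/a\ \le\ \mathrm{opt}(\mathcal N,w)\ \le\ b\cdot\mathrm{opt}(\mathcal M,w)\qquad\text{for all }w\ge0 .$$

*Then $ab^3k^2\ge d/28800$. In particular, with $C=ab$, we have $k\ge\frac1{170}\sqrt{d/C^3}$.*

For $K_{n,n}$, a matroid achieves $a=1$ and $b=\lceil\sqrt n\rceil$ (Appendix C.2). So at constant width the best value of $C$ lies between $\Omega(n^{1/3})$ and $O(n^{1/2})$. We have not closed this gap.

# A Proof of Main Result

This section proves Theorem 1. The preparatory lemmas are also used in Appendices B and C.

## A.1 Preparatory Lemmas

**Lemma 1.** *If $\mathrm{width}(\mathcal N)\le k$ and $k\ge1$, then $\mathrm{width}(\mathcal N^\downarrow)\le k$.*

*Proof.* Let $I\subseteq M$ and $I'\subseteq M'$ with $M,M'\in\mathcal N$. By symmetry it suffices to consider $e\in I\setminus I'$. If $e\in M'$, then $\{e\}$ is a swap for $(I,I')$.

Otherwise, take a swap $D\ni e$ for $(M,M')$ with $|D|\le k$, and put $D'=D\cap(I\cup I')$. Since $D$ avoids $M\cap M'$, we have $e\in D'\subseteq I\triangle I'$. Moreover,

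$$I\triangle D'=(I\setminus D)\cup(I'\cap D)\subseteq(M\setminus D)\cup(M'\cap D)=M\triangle D .$$

In the same way $I'\triangle D'\subseteq M'\triangle D$. So $D'$ is a swap in $\mathcal N^\downarrow$. □

Passing to $\mathcal N^\downarrow$ does not change $\mathrm{opt}(\mathcal N,w)$ for $w\ge0$. In Lemmas 2–4, $\mathcal N$ is down-closed and has width at most $k$.

**Lemma 2.** *Pairs that differ in at most one arm are locked. Every locked pair $(A,B)$ has the following properties.*

*(a) $|A\triangle B|\le k$.*

*(b) If $J$ is disjoint from $A\cup B$ and $A\cup J,\,B\cup J\in\mathcal N$, then $(A\cup J,B\cup J)$ is locked.*

*(c) If $f$ is free for $A$ and blocked by $B$, then $(A+f,B)$ is locked.*

*Proof.* The first sentence is immediate.

(a) If $A\ne B$, there is a nonempty swap of size at most $k$, and it must equal $A\triangle B$.

(b) Since $\mathcal N$ is down-closed, a swap for $(A\cup J,B\cup J)$ is also a swap for $(A,B)$.

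(c) Let $D$ be a swap for $(A+f,B)$. Since $\mathcal N$ is down-closed, $D-f$ is a swap for $(A,B)$, so it equals $\emptyset$ or $A\triangle B$. The complement of a swap within the symmetric difference is again a swap, so we may assume $D-f=\emptyset$. The set $\{f\}$ is not a swap, because $B+f\notin\mathcal N$. Hence $D=\emptyset$. □

**Lemma 3.** *If $A,I\in\mathcal N$ and $I\subseteq\mathrm{span}(A)$, then $|I|\le k|A|$.*

*Proof.* Start with $I'=I$. While some $a\in A$ is missing from $I'$, take a swap $D\ni a$ for $(A,I')$ with $|D|\le k$, and replace $I'$ by $I'\triangle D$. Each step adds at least one arm of $A$ and removes at most $k-1$ arms, all outside $A$.

After at most $|A|$ steps we have $A\subseteq I'\in\mathcal N$, so $I'$ contains no arm blocked by $A$. Every arm of $I\setminus A$ has therefore been removed. This gives $|I\setminus A|\le(k-1)|A|$. □

## A.2 Main Lemma

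**Lemma 4.** *Algorithm 1 is well defined, and every call $\mathrm{Split}(A,B,g,U,j)$ satisfies:*

*(i) $\Gamma[U]$ is connected, and every arm of $U$ is free for both $A$ and $B$;*

*(ii) $g$ lies in $U$ or has a neighbor in $U$;*

*(iii) $A+g$ and $B$ are disjoint members of $\mathcal N$ that form a locked pair, and $|A+g|+|B|=j$.*

*Proof.* The properties hold for the initial calls. Suppose that they hold for a given call.

Members of $\mathcal N$ are stable, so all neighbors of $g$ in $U$ belong to $X$. By (ii), $X$ is nonempty. Since $\Gamma[U]$ is connected, each component $U'$ of $\Gamma[U\setminus X]$ has a neighbor $g'\in X$. So the recursive call is defined and satisfies (ii).

The arms of $U'$ are free for $B$ by (i). They are free for $A+g$ because they lie outside $X$. This gives (i) for the recursive call.

Finally, $g'\in U$ is free for both $A$ and $B$. Also $g'\neq g$, since $g$ has no neighbor in $U\setminus X$. Thus $g'$ lies in $\mathrm{span}(A+g)$ but not in $A+g$, so $A+g$ blocks it. By Lemma 2(c), the pair $(B+g',A+g)$ is locked. This gives (iii). □

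## A.3 Proof of Theorem 1

*Proof.* By Lemma 1 we may assume that $\mathcal N$ is down-closed. By Lemmas 4(iii) and 2(a), every level is at most $k$. The bags partition $E_0$, and every member of $\mathcal N$ is contained in $E_0$.

By induction on $j$, distinct calls of level $j$ have disjoint sets $U$ with no edge of $\Gamma$ between them. Let $\mathcal P_j$ be the partition matroid whose parts are the bags of level $j$. Its members are therefore stable.

Each bag $X$ lies in the span of a member of $\mathcal N$ with at most $k$ arms. By Lemma 3, $|I\cap X|\le k^2$ for every $I\in\mathcal N$. Hence

$$w(I)\le k^2\sum_{X}\max_{e\in X}w(e)=k^2\sum_{j=1}^k\mathrm{opt}(\mathcal P_j,w),$$

which is Eq. (1).

Given a surrogate of width $k$ and ratio $C$, draw $\mathcal N$ and then output $\mathcal P_j$ for a uniformly random $j\in\{1,\dots,k\}$. By Eq. (1), the new surrogate has ratio $k^3C$. □

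# B Proof of Upper and Lower Bounds

We treat matchings for general $t$, which proves Theorem 4 together with the matching parts of Theorems 2 and 3. We then treat paths.

## B.1 Upper Bound for Matchings

*Proof of Eq. (2).* Let $q=\lceil(n/m)^{1/t}\rceil$, and give each vertex an independent uniform color from $\{1,\dots,q\}$. Let $\mathcal N$ consist of the matchings that use only monochromatic edges, with at most $m$ edges of each color.

Edges of different colors are vertex-disjoint. So for $A,B\in\mathcal N$, the edges of $A\triangle B$ of any one color form a swap. Hence $\mathrm{width}(\mathcal N)\le2m\le k$.

Fix $w$ and an optimal matching $M$. An edge $e\in M$ is monochromatic with probability $q^{1-t}$. Given this event and the color of $e$, the expected number of other edges of $M$ that are monochromatic in that color is at most $(n/t)q^{-t}\le m/2$. By Markov's inequality, there are fewer than $m$ of them with probability at least $1/2$.

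Keep the monochromatic edges of $M$ whose color occurs on at most $m$ such edges. They form a member of $\mathcal N$ with expected weight at least $w(M)/(2q^{t-1})$. □

## B.2 Lower Bound for Matchings

Consider a surrogate of $\mathrm{MATCH}(K_n^{(t)})$ with width $k$ and ratio $C\ge1$. Let $V$ be the set of all $tn$ vertices, and put

$$\lambda=\frac1{2t\,n^{t-1}},\qquad \eta=\frac1{24t^2C}.$$

Let $R$ contain each edge independently with probability $\lambda$. An edge meets at most $tn^{t-1}$ others. So the expected number of edges of $R$ that meet no other edge of $R$ is at least $n^t\lambda/2=n/(4t)$. These edges form a matching. By averaging, some outcome $\mathcal N$ of the surrogate satisfies

$$\mathbb E_R\big[\mathrm{opt}(\mathcal N,\mathbf 1_R)\big]\ge\frac{n}{4tC}. \tag{4}$$

Fix this $\mathcal N$. By Lemma 1 we may assume that it is down-closed.

**Partition function.** For $A\in\mathcal N$ and $X\subseteq V$, define

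$$W(A,X)=\sum_J\lambda^{|J|},$$

where $J$ ranges over the sets of edges contained in $X$ with $J\cap A=\emptyset$ and $A\cup J\in\mathcal N$. Then $W\ge1$, and $W$ is nonincreasing in $A$. A matching has at most one edge at a vertex, so for $v\in X$,

$$W(A,X)-W(A,X-v)=\lambda\sum_{f}W(A+f,X), \tag{5}$$

where the sum is over the edges $f$ that are free for $A$ and satisfy $v\in f\subseteq X$.

Choose $X_*\subseteq V$ to maximize $\ln W(\emptyset,X)-2\eta|X|$.

**Lemma 5.** *The set $X_*$ is nonempty.*

*Proof.* The quantity $W(\emptyset,V)$ is the expected number of members of $\mathcal N$ contained in $R$. Since $\mathcal N$ is down-closed, there are at least $2^{\mathrm{opt}(\mathcal N,\mathbf 1_R)}$ such members. Jensen's inequality and Eq. (4) give

$$\ln W(\emptyset,V)\ge\frac{n\ln2}{4tC}>\frac n{12tC}=2\eta|V| .$$

The objective is thus positive at $V$, while it is zero at $\emptyset$. □

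**States.** A *state* is a pair $(A,X)$ obtained from $(\emptyset,X_*)$ by a sequence of the following moves.

- *Insertion:* add to $A$ an edge $f$ that is free for $A$ and satisfies $W(A+f,X)\ge\eta\,W(A,X)$.
- *Deletion:* remove from $X$ a vertex $v$ that satisfies $W(A,X-v)>e^{-\eta}\,W(A,X)$.

A state is *pruned* if no deletion is possible. The state $(\emptyset,X_*)$ is pruned, by the choice of $X_*$. In a pruned state, $A$ covers no vertex of $X$, since deleting such a vertex would leave $W$ unchanged.

**Lemma 6.** *Every state $(A,X)$ satisfies $|X_*\setminus X|\le|A|\ln(1/\eta)/\eta$.*

*Proof.* Let $s=|X_*\setminus X|$. The conditions on the moves give

$$\ln W(A,X)\ge\ln W(\emptyset,X_*)-|A|\ln(1/\eta)-\eta s .$$

Monotonicity and the choice of $X_*$ give

$$\ln W(A,X)\le\ln W(\emptyset,X)\le\ln W(\emptyset,X_*)-2\eta s .$$

Comparing the two bounds proves the lemma. □

**Lemma 7.** *We have $k\ln(1/\eta)>n\,\eta^{t/(t-1)}$.*

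*Proof.* Suppose not. By Lemma 6, every state $(B,Y)$ with $|B|\le k$ then satisfies

$$|X_*\setminus Y|^{t-1}\le\eta\,n^{t-1}. \tag{6}$$

We maintain two pruned states $(A,X)$ and $(B,Y)$ and a vertex $v\in X$ with the following properties:

- $A$ and $B$ are disjoint and form a locked pair;
- either $A=B=\emptyset$, or $B$ covers $v$.

Initially both states are $(\emptyset,X_*)$, and $v$ exists by Lemma 5. We show that $|A|+|B|$ can be increased by one whenever it is at most $k$. This eventually contradicts Lemma 2(a).

Write $\rho(f)=W(A+f,X)/W(A,X)\le1$ for the edges $f$ in Eq. (5). Since $(A,X)$ is pruned,

$$\lambda\sum_f\rho(f)\ge1-e^{-\eta}>\eta/2 .$$

The edges with $\rho(f)<\eta$ contribute at most $\lambda n^{t-1}\eta=\eta/(2t)$ to the left-hand side. The edges with $f-v\subseteq X_*\setminus Y$ contribute at most the same amount, by Eq. (6). Together they contribute at most $\eta/t\le\eta/2$. So some edge $f$ in the sum has $\rho(f)\ge\eta$ and contains a vertex $u\in Y$ other than $v$.

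Since $(B,Y)$ is pruned, $B$ does not cover $u$, and hence $f\notin B$. If $B$ covers $v$, then $B+f$ is not a matching, so $B$ blocks $f$ and $(A+f,B)$ is locked by Lemma 2(c). If $A=B=\emptyset$, then $(A+f,B)$ is locked trivially.

Insert $f$ into the first state, and perform deletions until that state is pruned. Now exchange the roles of the two states, and replace $v$ by $u$. The required properties hold again. □

*Proof of Eq. (3).* Put $y=1/\eta=24t^2C$. We must show that

$$y\ge\left(\frac{n}{k\ln(en/k)}\right)^{1-1/t}.$$

This is clear if $y\ge en/k$. Otherwise $\ln y\le\ln(en/k)$, and it follows from the inequality $y^{t/(t-1)}\ln y>n/k$ of Lemma 7. □

## B.3 Paths

*Proof of the bound for paths in Theorem 2.* Put $h=\sqrt{nm\log_2(2n)}$, so that $h\ge m$. Call a set of vertices a *chain* if it is totally ordered by reachability in $G$. Select disjoint chains with more than $h$ vertices each, for as long as possible. At most $n/h$ chains are selected. Let $V_0$ be the set of remaining vertices. We classify the edges by their tails.

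**Tails in $V_0$.** A path has at most $h$ vertices in $V_0$, and so at most $h$ edges with tail in $V_0$. Let $\mathcal N_0$ consist of the subsets of source–sink paths that have at most $m$ elements. Its width is at most $2m\le k$. By keeping the $m$ heaviest edges, we see that the edges of any path with tail in $V_0$ weigh at most $(h/m)\,\mathrm{opt}(\mathcal N_0,w)$.

**Tails in a selected chain.** Let the chain be $Q=(u_1,\dots,u_r)$, listed in order. For an edge $e$ with tail $u_i$, let $j$ be the least index such that $u_j$ equals, or is reachable from, the head of $e$. Put $j=r+1$ if there is no such index. By acyclicity $j>i$, and we set $I_e=\{i,\dots,j-1\}$. For two edges with tails in $Q$, we have $e\prec e'$ if and only if $\max I_e<\min I_{e'}$. So they conflict exactly when their intervals meet.

Let $c(e)$ be the element of $I_e$ that is divisible by the highest power of two, say $2^z$, and call $z$ the *level* of $e$. This element is unique, since a multiple of $2^{z+1}$ lies between any two odd multiples of $2^z$. The interval $I_e$ lies strictly between $c(e)-2^z$ and $c(e)+2^z$. Therefore two edges of the same level conflict if and only if they have the same value of $c$.

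It follows that the stable sets of level-$z$ edges form a partition matroid $\mathcal P_{Q,z}$. There are at most $\log_2(2n)$ levels.

**Combining the classes.** We have shown that

$$\mathrm{opt}(\mathrm{PATH}(G),w)\le\frac hm\,\mathrm{opt}(\mathcal N_0,w)+\sum_{Q,z}\mathrm{opt}(\mathcal P_{Q,z},w).$$

Choose each class with probability proportional to its coefficient. The ratio is at most the sum of the coefficients, which is at most

$$\frac hm+\frac nh\log_2(2n)=2\sqrt{\frac{n\log_2(2n)}m}. \qquad\square$$

*Proof of the bound for paths in Theorem 3.* Let $q=\lfloor\sqrt{n/k}\rfloor$. The claim is trivial if $q=1$. Otherwise, let $G$ consist of $q$ internally disjoint source–sink paths with $kq$ edges each. It has $q(kq-1)+2\le n$ vertices.

Let $w$ be the indicator of a uniformly random one of these paths, so that the optimum is $kq$. Fix an outcome $\mathcal N$ of a surrogate of width $k$, and assume by Lemma 1 that it is down-closed.

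If $\mathcal N$ uses edges from at most one path, then $\mathbb E_w[\mathrm{opt}(\mathcal N,w)]\le kq/q=k$. Otherwise, every member of $\mathcal N$ lies in one path and is blocked by a one-edge member from another path. By Lemma 3 it has at most $k$ edges, and again $\mathbb E_w[\mathrm{opt}(\mathcal N,w)]\le k$. The ratio is therefore at least $q$. □

# C Proof of Extension Results

Theorem 4 was proved in Appendix B. It remains to treat classes with infeasible members.

## C.1 Lower Bound (Theorem 5)

We first show that if one down-closed family is much heavier than another, then some common member has many extensions in the first but not in the second. For a family $\mathcal F$ and $\lambda>0$, write $\|\mathcal F\|=\sum_{J\in\mathcal F}\lambda^{|J|}$.

**Lemma 8.** *Let $\mathcal F,\mathcal F'$ be nonempty down-closed families with $\|\mathcal F'\|\le\|\mathcal F\|/2$. Then for some $J\in\mathcal F\cap\mathcal F'$, at least $1/(2\lambda)$ elements $f$ satisfy $J+f\in\mathcal F\setminus\mathcal F'$.*

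*Proof.* Let $s$ be the largest number of such elements over all $J\in\mathcal F\cap\mathcal F'$. Let $x_j$ and $y_j$ be the numbers of $j$-element members of $\mathcal F\setminus\mathcal F'$ and of $\mathcal F$, respectively.

Given an ordering of a $j$-element member of $\mathcal F\setminus\mathcal F'$, delete the first element at which the prefix leaves $\mathcal F'$. The result is an ordering of a member of $\mathcal F$. We can recover the original from the position of the deleted element, for which there are at most $j$ choices, and its identity, for which there are at most $s$. Hence

$$j!\,x_j\le js\,(j-1)!\,y_{j-1},$$

that is, $x_j\le s\,y_{j-1}$. Since $x_0=0$, summing over $j$ gives

$$\|\mathcal F\|/2\le\|\mathcal F\setminus\mathcal F'\|\le\lambda s\|\mathcal F\| . \qquad\square$$

*Proof of Theorem 5.* Let $G$ have $n$ vertices, and let $\delta(v)$ be the set of edges at $v$. By Lemma 1 we may assume that $\mathcal N$ is down-closed. Taking $w$ to be the indicator of one edge shows that $a,b\ge1$. Taking the indicator of $\delta(v)$ shows that each member of $\mathcal N$ has at most $b$ edges at $v$.

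Put $\lambda=100b/d$ and $\alpha=1/(6\lambda kb)$. For $A\in\mathcal N$ and $S\subseteq E$, define

$$\mathcal F_v(A,S)=\{J\subseteq(\delta(v)\cap S)\setminus A:\ A\cup J\in\mathcal N\},\qquad W_v(A,S)=\|\mathcal F_v(A,S)\| .$$

The quantity $W_v$ is nonincreasing in $A$, and

$$1\le W_v(A,S)\le\sum_{j\le b}\frac{(100b)^j}{j!}\le(100e)^b\le e^{6b}.$$

Choose $Z\in\mathcal N$ and $S\subseteq E$ to minimize

$$\Phi(Z,S)=\sum_v\ln W_v(Z,S)+\alpha|Z|+\frac\lambda4\,|E\setminus S| .$$

All terms are nonnegative and $\Phi(\emptyset,E)\le6nb$. Therefore

$$|Z|\le\frac{3600\,nkb^3}{d},\qquad |E\setminus S|\le\frac{nd}4. \tag{7}$$

From now on, write $W_v(A)=W_v(A,S)$.

**Step 1: consequences of minimality.** Let $f\in S$ be free for $Z$, and let $u$ be an endpoint of $f$. Removing $f$ from $S$ decreases $W_u(Z)$ by $\lambda W_u(Z+f)$, and so decreases its logarithm by at least $\lambda W_u(Z+f)/W_u(Z)$. It increases no $W_v$, and it adds $\lambda/4$ to the last term of $\Phi$. By minimality,

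$$W_u(Z+f)\le W_u(Z)/4. \tag{8}$$

Next, let $Z\subseteq B\in\mathcal N$ with $|B\setminus Z|\le2kb$. Call a vertex $u$ *depleted by $B$* if $W_u(B)<W_u(Z)/2$. By minimality,

$$\sum_u\ln\frac{W_u(Z)}{W_u(B)}\le2kb\alpha=\frac1{3\lambda}.$$

Every term is nonnegative, and $3\ln2>2$. So $B$ depletes fewer than $1/(2\lambda)$ vertices.

**Step 2: $S\subseteq\mathrm{span}(Z)$.** Suppose that some $g\in S$ is free for $Z$. For $j=1,\dots,k+1$, we construct a locked pair $(A,B)$ and a vertex $v$ such that:

- $|A\triangle B|=j$;
- $A$ and $B$ each consist of $Z$ and at most $1+(j-1)(b+1)$ further edges;
- $W_v(B)\le W_v(A)/2$.

The case $j=k+1$ contradicts Lemma 2(a).

For $j=1$, take $A=Z$, $B=Z+g$, and an endpoint $v$ of $g$. The last condition follows from Eq. (8).

Given such a triple with $j\le k$, apply Lemma 8 to $\mathcal F_v(A,S)$ and $\mathcal F_v(B,S)$ to obtain a set $J$. Put $A'=A\cup J$ and $B'=B\cup J$. This pair is locked by Lemma 2(b), and $|B'\setminus Z|\le j(b+1)\le2kb$. By Lemma 8, at least $1/(2\lambda)$ edges of $\delta(v)\cap S$ are free for $A'$ and lie in $\mathrm{span}(B')$.

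Since $G$ is simple, these edges have distinct other endpoints. By Step 1, one of them, say $f=vu$, has its endpoint $u$ not depleted by $B'$. The edge $f$ is free for $Z$, so Eq. (8) applies.

If $f$ belonged to $B'$, then Eq. (8) and monotonicity would make $u$ depleted. Hence $B'$ blocks $f$, and $(A'+f,B')$ is locked by Lemma 2(c). Moreover,

$$W_u(A'+f)\le W_u(Z+f)\le W_u(Z)/4\le W_u(B')/2 .$$

So the pair $(B',A'+f)$ and the vertex $u$ satisfy the conditions for $j+1$.

**Step 3: conclusion.** By Eq. (7), $S$ has at least $nd/4$ edges. Its maximum degree is at most $d$, so it contains a matching with at least $n/8$ edges. Step 2, Lemma 3 and Eq. (7) give

$$\frac n{8a}\le\mathrm{opt}(\mathcal N,\mathbf 1_S)\le k|Z|\le\frac{3600\,nk^2b^3}{d}.$$

Thus $ab^3k^2\ge d/28800$. The last claim of the theorem follows from $ab^3\le C^3$. □

## C.2 A Matroid for $K_{n,n}$

We use the standard tensor product of two generic vector configurations. Let $b=\lceil\sqrt n\rceil$, and let $x_1,\dots,x_n,y_1,\dots,y_n$ be algebraically independent reals. Assign to the edge $(i,j)$ the vector $(x_i^ry_j^s)_{0\le r,s<b}$. Let $\mathcal N$ consist of the linearly independent edge sets.

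By the symmetric exchange theorem [5], for bases $B,B'$ of a matroid and $e\in B\setminus B'$, there is $f\in B'\setminus B$ such that $B-e+f$ and $B'-f+e$ are both bases. Together with Lemma 1, this gives $\mathrm{width}(\mathcal N)\le2$.

The $b^2$ monomials $x^ry^s$ are linearly independent functions, so their evaluation vectors at up to $b^2$ generic points are linearly independent. The edges of a matching involve disjoint variables, and there are at most $n\le b^2$ of them. Hence every matching belongs to $\mathcal N$.

The vectors of the edges at one vertex span at most $b$ dimensions, so every member of $\mathcal N$ has maximum degree at most $b$. By Kőnig's edge-coloring theorem, it is a union of $b$ matchings. Therefore, with $\mathcal M=\mathrm{MATCH}(K_{n,n})$,

$$\mathrm{opt}(\mathcal M,w)\le\mathrm{opt}(\mathcal N,w)\le\lceil\sqrt n\rceil\,\mathrm{opt}(\mathcal M,w)\qquad\text{for all }w\ge0. \qquad\square$$
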